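# Hard constraints replace incoherence in Euclidean embedding with outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex models for embedding $n$ points from noisy and corrupted distances optimize over the cone of Euclidean distance matrices. This hard constraint has been seen as an obstacle to sharp statistical guarantees. We show that it supplies them. Around any configuration of bounded diameter and fixed dimension, sampling pairs with probability $p$ is nearly an isometry on all bounded distance matrices, whatever their dimension. The additive error has order $p^{-2}$ and does not depend on $n$. As a result, with $m\gtrsim n\log n$ measurements, noise level $\eta$ and $k$ adversarial outliers, a convex model without a rank penalty has mean squared error of order $\eta^2n/m+k/m+(n/m)^2$. No incoherence is assumed, and the rate is minimax optimal. For general low-rank matrices the last term would be $n/m$. We also find the minimax absolute error when a constant fraction of the measurements are outliers. For incoherent configurations, we prove an error bound proportional to the noise, for both distance and correlation matrices and with no restriction on the condition number. This answers a question of Zhang, Zhao and Ding.

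## 1 Introduction

Euclidean embedding asks for $n$ points in a space of low dimension $r$ whose distances agree with given measurements. In sensor network localization, few pairs are measured, the measurements are noisy, and some are outliers because the line of sight is blocked. Ding and Qi [2] proposed to estimate the Euclidean distance matrix (EDM) and the outliers together, by a convex program over the cone of EDMs.

Zhang, Zhao and Ding [1] gave a statistical analysis of this model for bounded configurations. With $m$ random measurements, their bound on the mean squared error contains a term of order $rn\log n/m$ that does not shrink with the noise. They asked whether the near-optimal theory of Chen, Fan, Ma and Yan [9] extends to convex models with hard constraints, naming EDMs and correlation matrices.

Existing guarantees are of two kinds. The first kind assumes only bounded entries [1, 3, 4, 5, 6]. These bounds retain a term of order at least $n/m$ when the noise vanishes. In the worst case, so does the analysis of positive semidefinite matrices by Chen and Li [7].

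The second kind assumes incoherence. It gives exact recovery in robust principal component analysis [8], in distance geometry [10, 11, 12], and in matrix completion at the optimal sample size [13]. For noisy data, [9] proves a bound proportional to the noise for the unconstrained convex model. In the constant-rank case, that result assumes a bounded condition number, a lower bound on the signal-to-noise ratio, $n\log^6n$ samples, and an $O(1/\log n)$ fraction of outliers with random signs. Incoherence is a real restriction in localization. It fails, for example, when most sensors lie on the ground and a few are mounted above it.

We prove that the hard constraint does the work of the rank penalty, and much of the work of incoherence. The basis is a restricted isometry that holds around every bounded configuration (Theorem 1). For fixed $r$, it yields the minimax mean squared error
$$
\frac{\eta^2n}{m}+\frac km+\Big(\frac nm\Big)^2
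$$
under noise of level $\eta$ and $k$ adversarial outliers, with no logarithmic factors (Theorems 2 and 5). The term $(n/m)^2$ also governs the absolute error when a constant fraction of the measurements is corrupted at random positions. That fraction may be anything below $1/2$, or anything below $1$ for positive outliers (Theorem 3).

For incoherent configurations the term $(n/m)^2$ disappears. Theorem 4 gives the Frobenius bound of [9] for EDMs and correlation matrices. It needs $O(n\log n)$ samples and no assumption on the condition number or the signal-to-noise ratio. It allows any fixed fraction below $1$ of outliers with random signs, and it leads to exact outlier detection.

Several earlier ideas are related. Positivity is known to act as a regularizer for other measurement ensembles [16, 17]. In contrast, entry sampling has no restricted isometry on the descent cone of the nuclear norm [14]. Positive semidefinite matrices admit improved approximation from whole columns [18], and from scattered entries when all entries lie in $\{0,\pm1\}$ [19]. Exact reconstruction of arbitrary point sets from noiseless random distances is studied in [20]. The Huber loss is known to tolerate dense symmetric outliers [15], with an error that depends on the size of the entries.

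Our proofs use Grothendieck's inequality on sparse graphs as in [21], the PAC-Bayesian method as in [22], offset Rademacher averages as in [26], and a level-set iteration in the manner of De Giorgi.

Section 2 describes the model, and Section 3 proves the restricted isometry. Section 4 derives the error bounds for arbitrary configurations. Section 5 treats incoherent configurations and outlier detection. Section 6 gives the lower bounds, and Section 7 concludes.

We use the following notation.

- $|\cdot|$ is the Euclidean length. $\|\cdot\|_q$ is the entrywise $\ell_q$ norm, and $\|\cdot\|=\|\cdot\|_2$.
- $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the spectral and nuclear norms, and $\circ$ is the entrywise product.
- $\mathbf 1$ is the all-ones vector, $J=I-\mathbf 1\mathbf 1^T/n$, and $t_+=\max\{t,0\}$.
- $C$ and $c$ are positive constants that may change between lines. Their dependence on parameters is stated in each section.

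## 2 The convex model with hard constraints

Let $\mathcal D$ be the closed convex cone of $n\times n$ matrices $(|y_i-y_j|^2)$, where the points $y_i$ may lie in any dimension. Let $\mathcal D_1$ consist of those with entries at most $1$. Put
$$
\mathcal D_{\rm cor}=\{(\mathbf 1\mathbf 1^T-G)/2:\ G\succeq0,\ \operatorname{diag}G=\mathbf 1\}\subset\mathcal D_1 .
$$
These are the EDMs of points on a sphere of radius $1/2$. Estimating one is the same as estimating the correlation matrix $G$.

The unknown EDM is $\overline D_{ij}=|x_i-x_j|^2$. The points $x_i$ are centered and span $\mathbb R^r$, and they form the rows of a matrix $X$. Each unordered pair belongs to the observation set $\Omega$ independently with probability $p$. We write
$$
m=p\binom n2,\qquad d=np,\qquad A_{ij}=p^{-1}1_{\{i,j\}\in\Omega},\qquad A_{ii}=0 .
$$
Thus $2m/n\le d\le4m/n$. The measurements are
$$
\widetilde D_{ij}=\overline D_{ij}+u_{ij},\qquad\{i,j\}\in\Omega .
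$$
The errors $u_{ij}=u_{ji}$ are independent of each other and of $\Omega$. They include the noise and any randomly placed outliers. An adversary who sees everything may then overwrite at most $k$ measurements.

Given a closed set $\mathcal C\subseteq\mathcal D$ containing $\overline D$, consider
$$
\min_{D\in\mathcal C,\ S}\ \sum_{\{i,j\}\in\Omega}\Big[\tfrac12(\widetilde D_{ij}-D_{ij}-S_{ij})^2+\tau|S_{ij}|\Big].\tag{1}
$$
This is the basic model of [1] without the trace penalty and with outliers of either sign. Eliminating $S$ leaves the Huber loss $h(\widetilde D_{ij}-D_{ij})$, where $h(0)=0$ and $h'(t)=\psi(t):=\max\{-\tau,\min\{t,\tau\}\}$.

For dense outliers we also use the piecewise linear model, with $0<\theta<1$,
$$
\min_{D\in\mathcal C}\ \sum_{\{i,j\}\in\Omega}\Big[\theta(\widetilde D_{ij}-D_{ij})_++(1-\theta)(D_{ij}-\widetilde D_{ij})_+\Big].\tag{2}
$$
For $\mathcal C=\mathcal D$, $\mathcal D_1$ or $\mathcal D_{\rm cor}$, both models are semidefinite programs. Neither uses $r$. We write $\widehat D$ for any optimal solution, and $\Delta=D-\overline D$ for the error of a matrix $D$.

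Let $V$ be the span of $\mathbf 1$ and the columns of $X$, and let $\Pi$ be the orthogonal projector onto $V$. The first lemma shows what the hard constraint provides. A point can move into new dimensions only as far as its own row of the low-rank part of the error allows.

**Lemma 1.** *For $D\in\mathcal D$, put $F=(I-\frac12\Pi)\Delta\Pi$. There is a matrix $Z$, with rows $z_i$, such that*
$$
\Delta=F+F^T-ZZ^T,\qquad |z_i|^2=2F_{ii}.
$$
*Moreover, $\|F\|\le\|\Delta\|$ and $\|\Delta\|_*\le4\sqrt{r+1}\,\|\Delta\|$.*

*Proof.* Let the rows $y_i$ of $Y$ be a centered realization of $D$, and put $\delta_i=|y_i|^2-|x_i|^2$. Then
$$
\Delta=\delta\mathbf 1^T+\mathbf 1\delta^T-2YY^T+2XX^T.\tag{3}
$$
Hence $\Delta-F-F^T=(I-\Pi)\Delta(I-\Pi)=-ZZ^T$ with $Z=\sqrt2(I-\Pi)Y$. The diagonal of $\Delta$ vanishes, so $|z_i|^2=2F_{ii}$. It follows that $\|\Delta\|_*\le2\|F\|_*+2\operatorname{tr}F\le4\|F\|_*$. Finally, $F$ has rank at most $r+1$, and both $\Pi$ and $I-\frac12\Pi$ are contractions. ∎

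## 3 Restricted isometry on the distance cone

Throughout this section $\overline D\in\mathcal D_1$. Constants depend only on $r$ unless we indicate otherwise.

We first refine Lemma 1. Directions in which the configuration is thin compared with the error are moved into the quadratic part.

**Lemma 2.** *Let $q\in\{1,2\}$. There are nonzero vectors $x^0,\dots,x^r\in[-1,1]^n$, with $x^0=\mathbf 1$ and depending only on $\overline D$ and $q$, for which the following holds. Put*
$$
s_a=\|x^a\|_q,\qquad v_i=\frac1{r+1}\sum_{a=0}^r\frac{|x^a_i|^q}{s_a^q},
$$
*so that $v$ is a positive probability vector. For $D\in\mathcal D_1$ with $N:=\|\Delta\|_q>0$, let $\mathcal I=\{a:s_a^2\ge N\}$. Then*
$$
\Delta=\sum_{a\in\mathcal I}\big(F^a+(F^a)^T\big)+Q,\qquad F^a=w^a(x^a)^T,\qquad Q_{ij}=Q_{ji}=\langle\zeta_i,\zeta_j'\rangle ,
$$
*and the numbers $e_i=\max\{|\zeta_i|,|\zeta'_i|,\max_{a\in\mathcal I}|w_i^a|\}$ satisfy*
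$$
s_a\|w^a\|_q\le CN,\qquad e_i\le C,\qquad\sum_i\frac{e_i^{2q}}{v_i}\le CN^q.\tag{4}
$$

*Proof.* By John's theorem, the norm $t\mapsto\|Xt\|_q$ on $\mathbb R^r$ is within a factor $\sqrt r$ of an ellipsoidal norm. Rotate the configuration so that the axes of the ellipsoid are the coordinate axes. Let $x^1,\dots,x^r$ be the columns of $X$. Their entries lie in $[-1,1]$, and for $a\ge1$,
$$
s_a|t_a|\le\sqrt r\,\|Xt\|_q\le2\sqrt r\,\|t_0\mathbf 1+Xt\|_q .
$$
Let $q'$ be the conjugate exponent. The Hahn–Banach theorem gives vectors $\chi^a$ with $\langle\chi^a,x^b\rangle=1_{a=b}$ and $\|\chi^a\|_{q'}\le C/s_a$ for $0\le a,b\le r$. We take $\chi^0=\mathbf 1/n$.

Since $|\Delta_{ij}|\le1$, we have $0\in\mathcal I$. With $Y$ as in (3), define
$$
P=\sum_{a\in\mathcal I}x^a(\chi^a)^T,\qquad w^a=(I-\tfrac12P)\Delta\chi^a,\qquad Z=(I-P)Y .
$$
Let $X'$, with rows $x_i'$, consist of the columns $x^b$ with $b\notin\mathcal I$. By (3),
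$$
Q:=\Delta-\sum_{a\in\mathcal I}\big(F^a+(F^a)^T\big)=(I-P)\Delta(I-P)^T=-2ZZ^T+2X'X'^T.\tag{5}
$$
So we may take $\zeta_i=\sqrt2(z_i,x_i')$ and $\zeta_i'=\sqrt2(-z_i,x_i')$. Hölder's inequality gives $\|P\|_{q\to q}\le C$ and $\|\Delta\chi^a\|_q\le CN/s_a$. This proves the first bound in (4).

For the other two bounds, call a sequence *controlled* if it satisfies them in place of $e_i$. The sequence
$$
g_i=\sum_{b=0}^r|x_i^b|\min\{1,\sqrt N/s_b\}\le C\min\{1,\sqrt N\,v_i^{1/q}\}
$$
is controlled, and $|x_i'|\le g_i$. For $a,b\in\mathcal I$,
$$
|(\chi^b)^T\Delta\chi^a|\le\frac{CN}{s_as_b}\le\frac{C\sqrt N}{s_b}\le C,\qquad\text{hence}\qquad|(P\Delta\chi^a)_i|\le Cg_i.\tag{6}
$$
For $a\in\mathcal I\setminus\{0\}$, (3) gives $(\chi^a)^T\Delta\chi^a=2-2|Y^T\chi^a|^2$, so $|Y^T\chi^a|\le C$. Also $Y^T\chi^0=0$ and $|y_i|\le1$. Therefore $|z_i|\le C$. The diagonal of (5) gives
$$
|z_i|^2\le g_i^2+\sum_{a\in\mathcal I}|w_i^ax_i^a|,\qquad\text{where}\qquad\sum_i\frac{|w_i^ax_i^a|^q}{v_i}\le(r+1)s_a^q\|w^a\|_q^q\le CN^q .
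$$
Thus $|z_i|$ is controlled.

For $a\in\mathcal I\setminus\{0\}$, (3) also gives $w^a=-2ZY^T\chi^a+\frac12P\Delta\chi^a$. So $|w_i^a|\le C(|z_i|+g_i)$ is controlled. Finally, $|w_i^0|\le1+Cg_i\le C$ by (6). Since $v_i\ge1/((r+1)n)$, we get $\sum_i|w_i^0|^{2q}/v_i\le Cn\|w^0\|_q^q\le CN^q$. ∎

**Definition 1.** A random symmetric matrix $R$ with zero diagonal is *admissible* if its entries above the diagonal are independent and centered, with $|R_{ij}|\le1/p$, $\mathbb ER_{ij}^2\le1/p$ and $\mathbb E|R_{ij}|\le2$.

Two examples are $R^0=A-\mathbb EA$ and the matrix $R^\pm$ obtained from $A$ by giving each unordered pair an independent random sign.

For a sequence $a$ of numbers or vectors, write $[a]^2=\sum_i|a_i|^2/v_i$. By the Cauchy–Schwarz inequality, $\sum_i|a_i|\le[a]$. The next lemma replaces the usual spectral estimate and is the source of the term $p^{-2}$.

**Lemma 3.** *Let $R$ be admissible, $v$ a positive probability vector, $x\in[-1,1]^n$ fixed, and $0<\varepsilon\le1$. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le600\,\varepsilon^{-3}p^{-2}$ such that:*

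*(a) for all vectors $a_i,b_i$ of length at most $1$, in any dimension,*
$$
\Big|\sum_{i,j}R_{ij}\langle a_i,b_j\rangle\Big|\le\varepsilon([a]^2+[b]^2)+\Xi;
$$

*(b) for all $a\in\mathbb R^n$, $\ |a^TRx|\le\varepsilon(\|a\|_1\|x\|_1+[a]^2)+\Xi$.*

*Proof.* (a) Apply Grothendieck's inequality, whose constant is less than $2$, to the matrix $(R_{ij}|a_i||b_j|)$. It shows that it suffices to bound $2a^TRb$ for $a,b\in[-1,1]^n$.

Put $t=\varepsilon/4$ and $\lambda=1/(t^2p)$. For $\alpha,\beta\in\{0,\pm1\}^n$, define
$$
\pi(\alpha)=\prod_{i:\alpha_i\ne0}\lambda v_i,\qquad\Psi(\alpha,\beta)=tp\big(\alpha^TR\beta-2t\|\alpha\|_1\|\beta\|_1\big),\qquad W=\sum_{\alpha,\beta}\pi(\alpha)\pi(\beta)e^{\Psi(\alpha,\beta)} .
$$
A centered variable $\xi$ with $|\xi|\le1$ satisfies $\mathbb Ee^\xi\le e^{\mathbb E\xi^2}$. Applying this to $tpR_{ij}(\alpha_i\beta_j+\alpha_j\beta_i)$ for $i<j$ gives $\mathbb Ee^{\Psi}\le1$. Hence $\mathbb EW\le\prod_i(1+2\lambda v_i)^2\le e^{4\lambda}$. The term $\alpha=\beta=0$ shows that $W\ge1$.

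Given $a$ and $b$, let $\nu$ be the product law under which $\alpha_i=\operatorname{sgn}a_i$ with probability $|a_i|$ and $\alpha_i=0$ otherwise, and likewise for $\beta$. By Jensen's inequality,
$$
\log W\ge\mathbb E_\nu\Psi-\mathbb E_\nu\log\frac{\nu(\alpha,\beta)}{\pi(\alpha)\pi(\beta)} .
$$
The coordinate $\alpha_i$ contributes to the last expectation the amount
$$
|a_i|\log\frac{|a_i|}{\lambda v_i}+(1-|a_i|)\log(1-|a_i|)\le\frac{a_i^2}{\lambda v_i}.
$$
Also $\mathbb E_\nu\Psi=tp(a^TRb-2t\|a\|_1\|b\|_1)$ and $2\|a\|_1\|b\|_1\le[a]^2+[b]^2$. Therefore
$$
2a^TRb\le4t([a]^2+[b]^2)+\frac{2\log W}{tp}.
$$
The last term has expectation at most $8\lambda/(tp)=512\,\varepsilon^{-3}p^{-2}$.

(b) Let $\xi_i=(|(Rx)_i|-\varepsilon\|x\|_1)_+$. The variance of $(Rx)_i$ is at most $\|x\|_1/p$. Bernstein's inequality gives $\mathbb P(\xi_i>s)\le2e^{-\varepsilon ps/3}$, so $\mathbb E\xi_i^2\le36/(\varepsilon p)^2$. Now
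$$
|a^TRx|\le\varepsilon\|a\|_1\|x\|_1+\sum_i|a_i|\xi_i\le\varepsilon\|a\|_1\|x\|_1+\varepsilon[a]^2+\frac1{4\varepsilon}\sum_iv_i\xi_i^2 .
$$
The last term has expectation at most $9\,\varepsilon^{-3}p^{-2}$. Let $\Xi$ be the sum of the two remainders. ∎

**Proposition 1.** *Let $R$ be admissible and $0<\varepsilon\le1$. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C_{r,\varepsilon}p^{-2}$ such that, for all $D\in\mathcal D_1$,*
$$
|\langle R,\Delta\rangle|\le\varepsilon\|\Delta\|_1+\Xi,\qquad|\langle R^0,\Delta\circ\Delta\rangle|\le\varepsilon\|\Delta\|^2+\Xi .
$$

*Proof.* We use Lemma 2 with $q=1$ for the first inequality and $q=2$ for the second. A parameter $L\ge r+1$ will be chosen at the end.

Call a quantity *negligible* if, for every $\varepsilon'>0$, its absolute value is at most $\varepsilon'N^q+\Xi'$ for all $D$, where $\Xi'\ge0$ does not depend on $D$ and $\mathbb E\Xi'\le C_{r,L,\varepsilon'}p^{-2}$. After rescaling, Lemma 3 gives two rules, whose constants may depend on $L$.

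- **(N1)** $\sum R_{ij}\langle a_i,b_j\rangle$ is negligible if $|a_i|,|b_i|\le C$ and $[a]^2+[b]^2\le CN^q$.
- **(N2)** $a^TRx$ is negligible if $x$ is one of the fixed vectors $x^a$ or $x^a\circ x^b$, and $\|a\|_1\|x\|_1+[a]^2\le CN^q$.

For $q=1$, we have $\langle R,\Delta\rangle=2\sum_{a\in\mathcal I}(w^a)^TRx^a+\langle R,Q\rangle$. This is negligible by (4), (N1) and (N2).

Now let $q=2$ and $R=R^0$. By (4), $\sum_ie_i^2\le CN$. Expand $\Delta\circ\Delta$. Since $R$ and $Q$ are symmetric, it suffices to treat three kinds of products.

*Case 1: $F^a\circ F^b=(w^a\circ w^b)(x^a\circ x^b)^T$.* Here $|w_i^aw_i^b|\le e_i^2$, and $\|w^a\circ w^b\|_1\|x^a\circ x^b\|_1\le CN^2$ by the Cauchy–Schwarz inequality. So (N2) applies.

*Case 2: $Q\circ Q$.* Its entries are $\langle\zeta_i\otimes\zeta_i,\zeta_j'\otimes\zeta_j'\rangle$, so (N1) applies.

*Case 3: $F^a\circ G$, where $G=(F^b)^T$ with $s_b\le s_a$, or $G=Q$.* Write $G_{ij}=\langle g_i,g_j'\rangle$, taking $(g_i,g_j',\Lambda)$ to be $(x_i^b,w_j^b,s_b^2)$ or $(\zeta_i,\zeta_j',N)$ respectively. In both situations,
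$$
N\le\Lambda\le s_a^2,\qquad|g_i|\le C,\qquad|g_j'|\le e_j,\qquad\sum_j|g_j'|^2\le CN^2/\Lambda .
$$
Put $\kappa=s_a/\sqrt\Lambda\ge1$, and define the heavy rows by
$$
H_1=\{i:|g_i|^2>L\Lambda v_i\},\qquad H_2=\{i\notin H_1:\kappa|w_i^a|>L\},\qquad H=H_1\cup H_2 .
$$
The rows outside $H$ contribute $\sum R_{ij}\langle\alpha_i,\beta_j\rangle$, where $\alpha_i=\kappa w_i^ag_i1_{i\notin H}$ and $\beta_j=x_j^ag_j'/\kappa$. These vectors have length at most $CL$, and
$$
[\alpha]^2\le\kappa^2L\Lambda\|w^a\|^2\le CLN^2,\qquad[\beta]^2\le(r+1)\Lambda\sum_j|g_j'|^2\le CN^2 .
$$
So this contribution is negligible.

For the heavy rows, put $t_i=|g_i|^21_{i\in H}$. We claim that
$$
\|t\|_1\le CN/L,\qquad[t]^2\le CN^2,\tag{7}
$$
with $C$ independent of $L$. If $G=(F^b)^T$, then $H_1$ is empty because $L\ge r+1$. If $G=Q$, then on $H_1$ we have $t_i\le e_i^2$ and $t_i\le e_i^4/(LNv_i)$, and (4) applies. On $H_2$ we have $t_i\le C$ and $t_i^2/v_i\le CL\Lambda$, while $|H_2|\le\kappa^2\|w^a\|^2/L^2\le CN^2/(\Lambda L^2)$. This proves (7).

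Since $R_{ij}\ge-1$, we have $|R_{ij}|\le R_{ij}+2$. The absolute contribution of the heavy rows is therefore at most
$$
L^{-1/2}\sum_{i,j}(R_{ij}+2)(F^a_{ij})^2+L^{1/2}\sum_{i,j}(R_{ij}+2)\,t_ie_j^2 .
$$
The parts containing $R$ are negligible, by Case 1 and by (N1) with (7). The remaining parts total at most $CL^{-1/2}N^2$.

Thus $|\langle R^0,\Delta\circ\Delta\rangle|$ is at most $C_rL^{-1/2}N^2$ plus a negligible quantity. Choose $L$ so that $C_rL^{-1/2}\le\varepsilon/2$. ∎

A standard argument extends the linear estimate to Lipschitz losses. Let $\phi_{ij}=\phi_{ji}$ be independent random Lipschitz functions, independent of $\Omega$, with $\phi_{ij}(0)=0$. For deterministic $\Delta$, put
$$
\mathcal L(\Delta)=\sum_{i\ne j}A_{ij}\phi_{ij}(\Delta_{ij}),\qquad\overline{\mathcal L}(\Delta)=\mathbb E\mathcal L(\Delta).\tag{8}
$$

**Lemma 4.** *If the $\phi_{ij}$ are $1$-Lipschitz, then for every bounded set $\mathcal T$ of symmetric matrices,*
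$$
\mathbb E\sup_{\Delta\in\mathcal T}\big[\overline{\mathcal L}(\Delta)-\mathcal L(\Delta)-\varepsilon\|\Delta\|_1\big]\le\mathbb E\sup_{\Delta\in\mathcal T}\big[2\langle R^\pm,\Delta\rangle-\varepsilon\|\Delta\|_1\big].
$$

*Proof.* Symmetrization bounds the left side by $\mathbb E\sup[2\sum R_{ij}^\pm\phi_{ij}(\Delta_{ij})-\varepsilon\|\Delta\|_1]$. We remove the functions $\phi_{ij}$ one at a time, as in [23]. Condition on everything except the sign of the pair $\{i,j\}$. For some function $f$ and some $a\ge0$, the average over that sign equals
$$
\tfrac12\sup_{\Delta,\Delta'}\big[f(\Delta)+f(\Delta')+a\big(\phi_{ij}(\Delta_{ij})-\phi_{ij}(\Delta'_{ij})\big)\big].
$$
Bound the last difference by $|\Delta_{ij}-\Delta'_{ij}|$. The symmetry between $\Delta$ and $\Delta'$ allows us to drop the absolute value, which replaces $\phi_{ij}$ by the identity. ∎

**Theorem 1.** *Let $\overline D\in\mathcal D_1$ have embedding dimension $r$. Let $q\in\{1,2\}$ and $0<\varepsilon,p\le1$. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C_{r,\varepsilon}\,p^{-2}$ such that, simultaneously for all $D\in\mathcal D_1$,*
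$$
\Big|\sum_{i,j}A_{ij}|D_{ij}-\overline D_{ij}|^q-\|D-\overline D\|_q^q\Big|\le\varepsilon\|D-\overline D\|_q^q+\Xi .
$$

*Proof.* For $q=2$ this is Proposition 1. For $q=1$, apply Lemma 4 to $\mathcal T=\mathcal D_1-\overline D$, once with $\phi_{ij}(t)=|t|$ and once with $\phi_{ij}(t)=-|t|$. Then use Proposition 1 with $R=R^\pm$. Both suprema are nonnegative because $0\in\mathcal T$, and we take $\Xi$ to be their sum. ∎

The remainder does not depend on $n$, and there is no restriction on the dimension of $D$.

## 4 Recovery error bounds

In this section $\mathcal C$ is any closed set with $\overline D\in\mathcal C\subseteq\mathcal D_1$. This covers bounded EDMs, correlation matrices, and any additional valid constraints. Constants without subscripts are absolute.

**Assumption 1.** The errors are centered, $|u_{ij}|\le3$, and $\mathbb P(|u_{ij}|>t)\le2e^{-t^2/\eta^2}$ for all $t>0$. For $\eta=0$ this means $u_{ij}=0$.

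In [1], sub-Gaussian noise is added to the distances and is smaller than they are. After squaring and subtracting the noise variance, that model satisfies Assumption 1 with $\eta$ proportional to its noise level.

**Theorem 2.** *Suppose that Assumption 1 holds and $np\ge\log n$. Every solution of (1) with $\tau=4$ satisfies*
$$
\frac{\mathbb E\|\widehat D-\overline D\|^2}{n^2}\le C\Big(\frac{\eta^2(r+1)n}{m}+\frac km\Big)+C_r\Big(\frac nm\Big)^2 .
$$

*Proof.* Let $\Delta=\widehat D-\overline D$. On a pair that was not overwritten, $|u_{ij}-\Delta_{ij}|\le4$. Passing from $\overline D$ to $\widehat D$ therefore changes its loss by exactly $\frac12\Delta_{ij}^2-u_{ij}\Delta_{ij}$. On an overwritten pair the change is at least $-4$, and hence at least $\frac12\Delta_{ij}^2-u_{ij}\Delta_{ij}-8$.

With $W=A\circ u$, optimality gives
$$
\tfrac12\langle A,\Delta\circ\Delta\rangle\le\langle W,\Delta\rangle+16k/p .
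$$
By Theorem 1 with $\varepsilon=1/2$ and by Lemma 1,
$$
\tfrac14\|\Delta\|^2\le\tfrac12\Xi+4\sqrt{r+1}\,\|W\|_{\rm op}\|\Delta\|+16k/p .
$$
Thus $\|\Delta\|^2\le C(\Xi+(r+1)\|W\|_{\rm op}^2+k/p)$.

It remains to bound $\mathbb E\|W\|_{\rm op}^2$. Condition on $\Omega$. By symmetrization and tail comparison [25, Lemma 4.6], we may replace the errors by independent $N(0,\eta^2)$ variables at the cost of a constant factor. A symmetric matrix with standard Gaussian entries on a graph of maximum degree $d_{\max}$ has expected norm at most $C(\sqrt{d_{\max}}+\sqrt{\log n})$ [24, Theorem 1.1]. By Gaussian concentration, the variance of that norm is bounded by a constant. Since $\mathbb Ed_{\max}\le Cnp$, we get $\mathbb E\|W\|_{\rm op}^2\le C\eta^2n/p$. Taking expectations and dividing by $n^2$ finishes the proof. ∎

If the adversary only increases measurements, every residual is at least $-4$. The constraint $S\ge0$ of [1] is then satisfied automatically, so Theorem 2 also covers that version of the model. Compared with [1], the noise-free term improves from $n\log n/m$ to $(n/m)^2$. The outlier term improves from $kn^2\log^2n/m^2$ to $k/m$.

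When outliers occur at random positions, there may be far more of them.

**Assumption 2.** For some $\eta\ge0$ and $0<\gamma\le\min\{\theta,1-\theta\}$, all pairs satisfy
$$
\mathbb P(u_{ij}\le\eta)\ge\theta+\gamma,\qquad\mathbb P(u_{ij}<-\eta)\le\theta-\gamma .
$$

Suppose, for instance, that the noise is at most $\eta$ in absolute value. With $\theta=1/2$, Assumption 2 allows arbitrary outliers with any fixed probability below $1/2$. If the outliers are positive and each measurement is clean with probability at least $\pi_0>0$, it holds with $\theta=\gamma=\pi_0/2$.

**Theorem 3.** *Under Assumption 2, for every $p$, every solution of (2) satisfies*
$$
\frac{\mathbb E\|\widehat D-\overline D\|_1}{n^2}\le\frac C\gamma\Big(\eta+\frac km\Big)+C_{r,\gamma}\Big(\frac nm\Big)^2 .
$$

*Proof.* Let $\ell(t)=\theta t_++(1-\theta)(-t)_+$, and take $\phi_{ij}(t)=\ell(u_{ij}-t)-\ell(u_{ij})$ in (8). These functions are $1$-Lipschitz, and
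$$
\mathbb E\phi_{ij}(t)=\int_0^t\big(\mathbb P(u_{ij}<s)-\theta\big)\,ds\ge\gamma|t|-2\eta .
$$
By Lemma 4 and Proposition 1, $\overline{\mathcal L}(\Delta)\le\mathcal L(\Delta)+\frac\gamma2\|\Delta\|_1+\Xi$ for all $D\in\mathcal D_1$, with $\mathbb E\Xi\le C_{r,\gamma}p^{-2}$.

Overwriting a measurement changes its loss increment by at most $2$. So $\Delta=\widehat D-\overline D$ satisfies $\mathcal L(\Delta)\le4k/p$. Combining these estimates gives $\frac\gamma2\|\Delta\|_1\le2\eta n^2+4k/p+\Xi$. ∎

## 5 Noise-proportional bounds and outlier detection

We now turn to the question raised in [1]. In this section $k=0$, and no bound on the diameter is needed.

**Assumption 3.** $\Pi_{ii}\le\mu/n$ for all $i$.

This is the usual incoherence condition, and it implies $r+1\le\mu$. It is invariant under invertible affine maps of the configuration, so it does not restrict the condition number.

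**Assumption 4.** For some $\gamma>0$ and $b\le\gamma\tau/4$, all pairs satisfy $\mathbb P(|u_{ij}|\le\tau/2)\ge\gamma$ and $|\mathbb E\psi(u_{ij})|\le b$.

For symmetric noise of level $\eta$, take $\tau$ to be a suitable constant multiple of $\eta$. Outliers with random signs, as in [9], may then occur with any fixed probability below $1$, and $b=0$. Outliers of arbitrary sign may occur with probability $\epsilon\le1/10$, and then $b=\epsilon\tau$.

Constants in this section depend only on $\mu$ and $\gamma$. Write $\Pi=(\mu/n)UU^T$ with $U^TU=(n/\mu)I_{r+1}$. The rows of $U$ satisfy $|U_j|\le1$. For $D\in\mathcal D$, let $w_i$ be the $i$-th row of $(\mu/n)(I-\frac12\Pi)\Delta U$, and put $\rho_i=|w_i|$. Lemma 1 and the bound $|\Pi_{ij}|\le\mu/n$ give
$$
F_{ij}=\langle w_i,U_j\rangle,\qquad|z_i|^2\le2\rho_i,\qquad n\|\rho\|_1\le C\|\Delta\|_1,\qquad n\|\rho\|^2\le\mu\|\Delta\|^2 .\tag{9}
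$$
In particular, if $\rho_i\ge\rho_j$, then
$$
|\Delta_{ij}-F_{ij}|\le3\sqrt{\rho_i\rho_j},\qquad|\Delta_{ij}|\le4\rho_i .\tag{10}
$$

For admissible $R$, [24, Corollary 3.12 and Remark 3.13] gives $\mathbb P(\|R\|_{\rm op}>C\sqrt{n/p}+t)\le ne^{-cp^2t^2}$. So for $d\ge\log n$, with probability at least $1-n^{-11}$,
$$
\|R\|_{\rm op}\le Cn/\sqrt d .\tag{11}
$$

Under Assumption 3, the isometry holds on the whole cone and has no remainder.

**Proposition 2.** *Suppose that Assumption 3 holds, $R$ is admissible, and $d\ge C_{\mu,\varepsilon}\log n$. With probability at least $1-n^{-10}$, all $D\in\mathcal D$ satisfy*
$$
|\langle R,\Delta\rangle|\le\varepsilon\|\Delta\|_1,\qquad|\langle R,\Delta\circ\Delta\rangle|\le\varepsilon\|\Delta\|^2 .
$$

*Proof.* Fix a small $\beta\in(0,1)$. By (11) and Bernstein's inequality, with the stated probability we have, for all $i$,
$$
\|R\|_{\rm op}\le\beta n,\qquad\sum_j|R_{ij}|\le3n,\qquad\Big|\sum_jR_{ij}U_j\Big|\le\beta n,\qquad\Big\|\sum_jR_{ij}U_jU_j^T\Big\|\le\beta n .
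$$
Then $|\langle R,\Delta\rangle|\le4\beta n\|\rho\|_1$ by (9).

Next expand $\Delta_{ij}^2$. The terms $F_{ij}^2$ contribute at most $\beta n\|\rho\|^2$ in absolute value. The terms $F_{ij}F_{ji}$ and $\langle z_i,z_j\rangle^2$ have the form $\langle a_i,b_j\rangle$ with $|a_i|,|b_i|\le2\rho_i$. Each therefore contributes at most $4\beta n\|\rho\|^2$.

The terms $F_{ij}\langle z_i,z_j\rangle$ have the same form, with $|a_i|\le\sqrt2\rho_i^{3/2}$ and $|b_j|\le\sqrt2\rho_j^{1/2}$. By Riesz–Thorin interpolation between $\ell_2$ and $\ell_\infty$, the matrix $R$ has norm at most $\sqrt{3\beta}\,n$ on vector-valued $\ell_4$. Hölder's inequality bounds this contribution by $2\sqrt{3\beta}\,n\|\rho\|^2$.

The remaining terms are transposes of these. Apply (9) and take $\beta$ small enough. ∎

**Theorem 4.** *Let $\mathcal C$ be $\mathcal D$ or $\mathcal D_{\rm cor}$, with $\overline D\in\mathcal C$. Suppose that Assumptions 3 and 4 hold and $d=np\ge C\log n$. With probability at least $1-n^{-5}$, problem (1) has a solution, and every solution satisfies*
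$$
\|\widehat D-\overline D\|\le\omega_2:=C\Big(\tau\sqrt{\frac np}+nb\Big),\qquad\|\widehat D-\overline D\|_\infty\le\omega_\infty:=C\tau\,n^{C/\log d}.
$$

*Proof.* Take $\phi_{ij}(t)=h(u_{ij}-t)-h(u_{ij})$ in (8). These functions are convex and $\tau$-Lipschitz. For $t\ge0$, the derivative of $\mathbb E\phi_{ij}$ is at least $-b+\gamma\min\{t,\tau/2\}$, and a symmetric bound holds for $t\le0$. Hence
$$
\mathbb E\phi_{ij}(t)\ge\frac{\gamma\tau}4\Big(|t|-\frac\tau2\Big).\tag{12}
$$
We work on the event that $\sum_jA_{ij}\le2n$ for all $i$ and that $R^0$ satisfies (11). This event, and each of those used below, fails with probability at most $Cn^{-9}$. The hypothesis on $d$ forces $n$ to be large, so the total is at most $n^{-5}$.

*Step 1: a first bound.* Let $\varepsilon=\gamma/32$ and $\mathcal T=\{\Delta\in\mathcal D-\overline D:\|\Delta\|_1\le n^2\tau\}$. Apply Lemma 4 to the functions $\phi_{ij}/\tau$. By Proposition 2, the supremum on its right side is zero with probability at least $1-n^{-10}$. It never exceeds $2n^2\tau/p$. By Markov's inequality, with probability at least $1-Cn^{-9}$,
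$$
\mathcal L\ge\overline{\mathcal L}-2\varepsilon n^2\tau^2\quad\text{on }\mathcal T .
$$
With (12), this gives $\mathcal L(\Delta)\ge\gamma n^2\tau^2/16$ when $\|\Delta\|_1=n^2\tau$. Since $\mathcal L$ is convex and $\mathcal L(0)=0$, it is positive at every feasible $\Delta$ of larger norm. So solutions exist.

From now on, $\Delta=\widehat D-\overline D$ for a solution $\widehat D$. Then
$$
\|\Delta\|_1\le n^2\tau,\qquad\|\rho\|_1\le Cn\tau .\tag{13}
$$

*Step 2: the cost of a misplaced point.* For $w\in\mathbb R^{r+1}$, put $\mathcal L_i(w)=\sum_{j\ne i}A_{ij}\phi_{ij}(\langle w,U_j\rangle)$. Since $|U_j|\le1$ and $U^TU=(n/\mu)I$, we have $\sum_j|\langle w,U_j\rangle|\ge n|w|/\mu$. On the sphere $|w|=2\mu\tau$, (12) therefore gives $\mathbb E\mathcal L_i(w)\ge\gamma n\tau^2/4$, provided $n\ge4\mu$.

The summands are bounded by $C\tau^2/p$ and have total variance at most $Cn\tau^4/p$. By Bernstein's inequality, $\mathcal L_i(w)\ge\gamma n\tau^2/8$ except with probability $e^{-cd}$. Take a union bound over $i$ and over a $(\gamma\tau/32)$-net of the sphere, which has bounded size. Since $\mathcal L_i$ is $2n\tau$-Lipschitz, $\mathcal L_i\ge\gamma n\tau^2/16$ on the whole sphere. Convexity gives
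$$
\mathcal L_i(w)\ge c\,n\tau|w|\qquad\text{for all }i\text{ and all }|w|\ge2\mu\tau .\tag{14}
$$

*Step 3: relocating the misplaced points.* For $s>0$, let $H_s=\{i:\rho_i>s\}$ and $\Phi(s)=\sum_{i\in H_s}\rho_i$. Fix $s\ge s_0=C_0\tau$, where $C_0$ is a large constant, and write $H=H_s$.

Let the points $y_i$ realize $\widehat D$. Replace $y_i$ by $y_i'=\sum_l\Pi_{il}y_l$ for each $i\in H$, and let $\Delta'$ be the error of the resulting EDM. Put $\Gamma=\Pi\Delta\Pi$. By (13), $\|\Gamma\|_\infty\le\mu^2\tau$.

For any $a\perp\mathbf 1$ we have $|\sum a_ly_l|^2-|\sum a_lx_l|^2=-\frac12a^T\Delta a$. Since $\Pi\mathbf 1=\mathbf 1$ and $\Pi X=X$, it follows that
$$
\Delta'_{ij}=\begin{cases}F_{ji}+\frac12(\Gamma_{ij}-\Gamma_{ii}),&i\in H,\ j\notin H,\\[2pt]\Gamma_{ij}-\frac12(\Gamma_{ii}+\Gamma_{jj}),&i,j\in H.\end{cases}
$$
Every pair meeting $H$ thus satisfies
$$
|\Delta'_{ij}|\le\sqrt{\rho_i\rho_j}+C\tau ,\tag{15}
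$$
and all other pairs are unchanged.

If $\mathcal C=\mathcal D_{\rm cor}$, one more move restores feasibility. Choose the $y_i$ with $|y_i|=1/2$, so that their Gram matrix is $\frac14\mathbf 1\mathbf 1^T-\frac12\widehat D$. The columns of the true Gram matrix $\frac14\mathbf 1\mathbf 1^T-\frac12\overline D$ lie in $V$. Hence $|y_i'|^2=\frac14-\frac12\Gamma_{ii}$. Moving each $y_i'$ to a nearest point of the sphere displaces it by at most $\mu^2\tau$. All points involved have length at most $\mu$, so (15) persists.

Consider a pair meeting $H$, labelled so that $\rho_i\ge\rho_j$. Then $i\in H$, and by (10),
$$
\phi_{ij}(\Delta_{ij})\ge\phi_{ij}(F_{ij})+1_{j\in H}\,\phi_{ij}(F_{ji})-4\tau\sqrt{\rho_i\rho_j}.
$$
Sum over these pairs with weights $A_{ij}$. Using $\mathcal L(\Delta)\le\mathcal L(\Delta')$, (14) and (15), we get
$$
c\,n\tau\,\Phi(s)\le\sum_{i\in H}\mathcal L_i(w_i)\le5\tau\sum_{i\in H}\sum_jA_{ij}\sqrt{\rho_i\rho_j}+Cn\tau^2|H| .
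$$
Since $|H|\le\Phi(s)/s$, the last term can be absorbed on the left when $C_0$ is large. For a constant $C_1\ge1$ independent of $C_0$,
$$
n\Phi(s)\le C_1\sum_{i\in H}\sum_jA_{ij}\sqrt{\rho_i\rho_j}.\tag{16}
$$

*Step 4: decay of the level sets.* Let $K=16C_1^2$. The terms with $\rho_j\le s/K$ contribute at most $n\Phi(s)/2$ to the right side of (16). For the other terms, write $A=\mathbb EA+R^0$. We have $\sum_{i\in H}\sqrt{\rho_i}\le\Phi(s)/\sqrt s$, and $\sum_j\sqrt{\rho_j}\le Cn\sqrt\tau$ by (13). With (11), their contribution is at most
$$
Cn\sqrt{\tau/s}\;\Phi(s)+\frac{Cn}{\sqrt d}\sqrt{\Phi(s)\Phi(s/K)} .
$$
The first term can again be absorbed when $C_0$ is large. We conclude that
$$
\Phi(s)\le\frac Cd\,\Phi(s/K)\qquad(s\ge s_0).
$$
By (13), $\Phi(K^js_0)\le Cn\tau(C/d)^{j+1}$ for all $j\ge0$. Since $d$ is large, this is less than $s_0$ for $j=\lceil2\log n/\log d\rceil$. The set $H_{K^js_0}$ is then empty, and (10) gives the entrywise bound. We also obtain
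$$
\sum_{i\in H_{s_0}}\rho_i^2\le\sum_{j\ge0}K^{j+1}s_0\,\Phi(K^js_0)\le\frac{Cn\tau^2}d .\tag{17}
$$

*Step 5: the Frobenius bound.* Put $A'_{ij}=A_{ij}1_{|u_{ij}|\le\tau/2}$. By convexity, $\phi_{ij}(t)+\psi(u_{ij})t\ge0$. When $|u_{ij}|\le\tau/2$, this quantity is at least $\frac12\min\{t^2,\tau^2/4\}$.

Pairs that avoid $H_{s_0}$ have $|\Delta_{ij}|\le4s_0$. By (10) and (17), the other pairs contribute at most $Cn^2\tau^2/d$ to $\langle A',\Delta\circ\Delta\rangle$. Hence
$$
0\ge\mathcal L(\Delta)\ge-\langle A\circ\psi(u),\Delta\rangle+c\,\langle A',\Delta\circ\Delta\rangle-Cn^2\tau^2/d .
$$
Proposition 2, applied to $A'-\mathbb EA'$, gives $\langle A',\Delta\circ\Delta\rangle\ge\frac\gamma2\|\Delta\|^2$.

The mean of $A\circ\psi(u)$ has Frobenius norm at most $nb$. Its centered part is $2\tau$ times an admissible matrix. By (11) and Lemma 1,
$$
|\langle A\circ\psi(u),\Delta\rangle|\le\big(nb+Cn\tau/\sqrt d\big)\|\Delta\| .
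$$
Solving the resulting quadratic inequality gives $\|\Delta\|\le C(nb+n\tau/\sqrt d)$. ∎

**Corollary 1.** *On the event of Theorem 4, the following hold.*

*(a) If the $r$-th largest eigenvalue of $-J\overline DJ$ exceeds $2\omega_2$, then exactly $r$ eigenvalues of $-J\widehat DJ$ exceed $\omega_2$.*

*(b) Suppose that $u_{ij}=\xi_{ij}+\overline S_{ij}$ on $\Omega$, with $|\xi_{ij}|\le\nu$, and that every nonzero $|\overline S_{ij}|$ exceeds $2(\omega_\infty+\nu)$. Then the observed pairs with $|\widetilde D_{ij}-\widehat D_{ij}|>\omega_\infty+\nu$ are exactly those with $\overline S_{ij}\ne0$.*

*Proof.* Part (a) is Weyl's inequality. Part (b) follows from $|\widetilde D_{ij}-\widehat D_{ij}-\overline S_{ij}|\le\omega_\infty+\nu$. ∎

**Remark 1.** For outliers with random signs, the Frobenius bound is $C\eta\sqrt{n/p}$, the rate of [9]. The entrywise bound of [9] is sharper than ours, under its stronger assumptions. If $m\ge n^{1+c}$ for a fixed $c>0$, then $\omega_\infty=O(\eta)$. With Gaussian noise, all outliers above $C\eta\sqrt{\log n}$ are then detected, and this is the order of the largest noise term. For every $m\ge Cn\log n$, size $\eta n^{o(1)}$ suffices. The corresponding sufficient condition in [1] requires outliers of order at least $\sqrt n$ times the squared diameter.

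## 6 Lower bounds

Assume that $\max\{2,\log n\}\le np\le n/2$, $0\le\eta\le1$ and $0\le k\le m$. In the examples below, the $\sigma_i$ are independent uniform signs and constants are absolute. The configurations in Examples 1–3 lie on a line and have diameter at most $1$.

**Example 1 (reflections).** Place $s$ points at $\sigma_i/2$ and all others at $0$, with no noise. Only pairs within the first group carry information about the signs. For such pairs, $\overline D_{ij}=1_{\sigma_i\ne\sigma_j}$.

Take $s=\lceil1/p\rceil$. A point $i$ of the first group has no observed pair within the group with probability $(1-p)^{s-1}\ge1/4$. On that event, each of its $s-1$ entries within the group is uniform on $\{0,1\}$ given the data. So every estimator satisfies, for $q=1,2$,
$$
\mathbb E\|\widehat D-\overline D\|_q^q\ge s(s-1)/16\ge cp^{-2}.
$$
This also gives the lower bound $ck/p$ when $k\le1/p$.

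For $k>1/p$, take $s=\lfloor\sqrt{k/p}\rfloor$. By Markov's inequality, with probability at least $1/2$ at most $k$ pairs within the group are observed. The adversary raises all of them to $1$, which hides every sign. Thus $\mathbb E\|\widehat D-\overline D\|_q^q\ge ck/p$, using positive outliers only.

**Example 2 (noise).** Let the errors have density $f(t)=\frac2\eta\cos^2(\pi t/\eta)$ on $[-\eta/2,\eta/2]$. They satisfy Assumption 1. Since $\int((\sqrt f)')^2=\pi^2/\eta^2$, a shift by $t$ moves $\sqrt f$ by at most $\pi|t|/\eta$ in $L^2$.

Place $\lfloor n/2\rfloor$ points at $0$ and the others at $\frac12+a\sigma_i$, where $a=\eta/(30\sqrt d)$. Flipping $\sigma_i$ changes only the entries involving $i$, each by at most $4a$. The squared Hellinger distance between the two laws of the data is at most $16\pi^2da^2/\eta^2<1/4$. Their total variation distance is therefore at most $1/2$.

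The flip changes the squared distance from $i$ to each point at the origin by $2a$. By Le Cam's two-point bound, each such entry has mean squared error at least $a^2/4$. Hence $\mathbb E\|\widehat D-\overline D\|^2\ge c\eta^2n/p$. These configurations are incoherent, so the first term of $\omega_2$ in Theorem 4 is also optimal for EDMs.

**Example 3 (bias).** Compare $n$ coincident points with two clusters of nearly equal size at squared distance $\eta$. Under Assumption 2, both can produce the data $\widetilde D\equiv0$. For one of them, $\mathbb E\|\widehat D-\overline D\|_1\ge c\eta n^2$.

**Theorem 5.** *Fix $r\ge1$, and take $n,p,\eta,k$ in the range above. Consider all $\overline D\in\mathcal D_1$ of embedding dimension at most $r$, and all adversaries. Over errors satisfying Assumption 1,*
$$
\inf_{\widehat D}\sup\frac{\mathbb E\|\widehat D-\overline D\|^2}{n^2}\asymp\frac{\eta^2n}m+\frac km+\Big(\frac nm\Big)^2 .
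$$
*Over errors satisfying Assumption 2, with $\theta$ and $\gamma$ fixed,*
$$
\inf_{\widehat D}\sup\frac{\mathbb E\|\widehat D-\overline D\|_1}{n^2}\asymp\eta+\frac km+\Big(\frac nm\Big)^2 .
$$
*The implied constants depend only on $r$ and, in the second statement, on $\gamma$. The rates are attained by (1) and (2) respectively, with $\mathcal C=\mathcal D_1$.*

*Proof.* Combine Theorems 2 and 3 with Examples 1–3, and use $d\asymp m/n$. ∎

**Example 4 (no hard constraint).** Let $T$ be a set of $\lfloor1/p\rfloor$ indices. Put $M_{ij}=M_{ji}=\sigma_j$ for $i\in T$ and $j\notin T$, and set all other entries to zero. Then $M$ is symmetric, has rank two and zero diagonal, and has entries bounded by $1$. Each $\sigma_j$ is unobserved with probability at least $1/4$. Even without noise or outliers, every estimator has $n^{-2}\mathbb E\|\widehat M-M\|^2\ge cn/m$. So no argument that uses only low rank and bounded entries can give the rate $(n/m)^2$.

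## 7 Conclusions

The constraint that the estimate be a distance matrix ties each point's movement into new dimensions to its own row of errors. This yields a restricted isometry around every bounded configuration, and with it the minimax rates for embedding with outliers in fixed dimension. For incoherent configurations it gives the noise-proportional bound sought in [1], for both distance and correlation matrices.

Three questions remain open. We have not determined the best dependence of the constants on $r$ and $\mu$. For dense outliers without incoherence, we have found the minimax absolute error but not the minimax squared error. Finally, we do not know whether the factor $n^{C/\log d}$ in the entrywise bound can be removed when $m$ is of order $n\log n$.
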